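# On the Length of the Lasso and Elastic Net Paths When $p \gg n$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consistency theorems for the Lasso and the Elastic Net place the true model somewhere on the solution path, but this path can have exponentially many knots. We show that noise makes it short. Take any design and response with column norms at most $\sqrt n$, and add independent Gaussian noise of standard deviation $\omega\le1$ to the design and $\omega_0\le1$ to the response. Up to logarithmic factors, the entire Lasso path then has $O(\min(n,p)\sqrt n/\omega)$ knots in expectation. This improves to $O(n/\omega)$ when $p\ge5n$ and every $n$ columns of the unperturbed design have operator norm $O(\sqrt n)$. For the Elastic Net we bound the number of knots in terms of the model size, uniformly in the ridge parameter, wherever the residual is at least a fixed fraction of the response. We also give a weaker polynomial bound for its entire path. For a standard Gaussian design and an independent response, we find the expected number of Lasso knots exactly. It is $(1.6556\ldots+o(1))\,n$ when $n\to\infty$ and $p/n\to\infty$, and it is of order $n\log n$ when $p=n$.

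**Key words and phrases:** Elastic Net; Homotopy algorithm; Lasso; Rice formula; Smoothed analysis; Solution path.

## 1. Introduction

The Lasso (Tibshirani (1996)) and the Elastic Net (Zou and Hastie (2005)) produce a path of candidate models. Jia and Yu (2010) gave conditions under which the Elastic Net path contains the true model when $p\gg n$. Zhao and Yu (2006) and Wainwright (2009) had done so for the Lasso. Such theorems replace a search over $2^p$ subsets by a search along the path, so their value depends on how many models the path visits. The same number governs the cost of the homotopy algorithms that compute it (Osborne, Presnell, and Turlach (2000); Efron, Hastie, Johnstone, and Tibshirani (2004)). This paper studies that number.

Let $X\in\mathbb R^{n\times p}$ have columns $X_1,\dots,X_p$, and let $Y\in\mathbb R^n$, with $n,p\ge2$. For a fixed ridge parameter $\mu\ge0$, the path is

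$$\hat\beta(\lambda)=\arg\min_b\ \tfrac12\|Y-Xb\|^2+\tfrac\mu2\|b\|^2+\lambda\|b\|_1,\qquad\lambda>0. \tag{1.1}$$

Here $\|\cdot\|$ is the Euclidean or operator norm. In the notation of Jia and Yu (2010), $\lambda_1=2\lambda$ and $\lambda_2=\mu$. The Lasso is the case $\mu=0$.

In practice the Lasso path usually has a small multiple of $\min(n,p)$ pieces (Rosset and Zhu (2007); Donoho and Tsaig (2008)). Donoho and Tsaig (2008) proved that it is short for sufficiently sparse noiseless signals and incoherent designs. In the worst case, however, it has $(3^p+1)/2$ pieces (Mairal and Yu (2012)). Li and Singer (2018) applied the smoothed analysis of Spielman and Teng (2004) to this gap. For $p\le n$ and a Gaussian perturbation of the design, of size $\omega$ in their normalization, they obtained $O(n^{1.1}(p/(\delta\omega))^6)$ pieces with probability $1-\delta$. Sharma (2026) also gives a polynomial bound, in expectation, under Gaussian perturbations. We know of no earlier smoothed bound that is nearly linear in $n$, or that depends on $p$ only through logarithms.

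Our general results use the following condition.

**Perturbed Data Condition (PDC).** For some $\omega,\omega_0\in(0,1]$,

$$X=\bar X+\omega G,\qquad Y=\bar Y+\omega_0g. \tag{1.2}$$

Here $\bar X$ and $\bar Y$ are deterministic, $\|\bar X_j\|\le\sqrt n$ for all $j$, $\|\bar Y\|\le\sqrt n$, and all entries of $G$ and $g$ are independent standard normal variables.

PDC involves no sparsity, irrepresentable condition, or lower eigenvalue bound. It does perturb the response, but $\omega_0$ enters our Lasso bounds only through its logarithm.

The proofs rest on two observations. First, a variable enters or leaves exactly when the path computed *without that variable* crosses a hyperplane independent of that path. Second, the direction of the Lasso residual turns at bounded speed in $\log\lambda$, whatever the design.

Several of our tools are borrowed. Deleting a column is a standard device (for example, Javanmard and Montanari (2018)). Counting pivots through the length of a curve is familiar from the simplex method (Kelner and Spielman (2006)), and our exact calculation is in the spirit of Borgwardt (1987). Taylor, Loftus, and Tibshirani (2016) applied the Kac–Rice formula to the first knot. Zou, Hastie, and Tibshirani (2007) applied Stein's identity to the Lasso fit.

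Section 2 gives the bounds under PDC, and Section 3 gives exact results for Gaussian designs. Section 4 contains examples and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Length of the Solution Path

Under PDC, almost surely, (1.1) has a unique solution for every $\lambda>0$, and this solution is continuous and piecewise linear in $\lambda$. When $\mu=0$, its active columns are linearly independent (Tibshirani (2013)).

**Definition 1.** *A **knot** is a value $\lambda>0$ at which $\mathrm{sign}(\hat\beta(\cdot))$ is not locally constant. The number of knots is denoted by $N$.*

Each sign vector occupies an interval of values of $\lambda$, so $N\le3^p$.

At a given $\lambda$, let $A=A(\lambda)$ be the support of $\hat\beta$, let $s=\mathrm{sign}(\hat\beta_A)$, and let $r=Y-X\hat\beta$. The KKT conditions are

$$X_A^Tr=\lambda s+\mu\hat\beta_A,\qquad |X_j^Tr|\le\lambda\quad(j\notin A). \tag{2.1}$$

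They show that $r\ne0$ when $Y\neq0$, and that $r=MY+\lambda w$, where

$$M=I-X_A(X_A^TX_A+\mu I)^{-1}X_A^T,\qquad w=X_A(X_A^TX_A+\mu I)^{-1}s. \tag{2.2}$$

Put

$$u=\frac r{\|r\|},\qquad\kappa=\frac\lambda{\|r\|},\qquad v=\frac{MY}{\|r\|}=u-\kappa w.$$

The vector $v$ is the derivative of $r/\lambda$ with respect to $\log(1/\lambda)$, divided by the length of $r/\lambda$. A superscript $(j)$ refers to the *reduced problem*, in which column $j$ is deleted.

**Lemma 1.** *Under PDC, the following hold almost surely.*

*(a) $\hat\beta_j(\lambda)=0$ if and only if $|X_j^Tr^{(j)}(\lambda)|\le\lambda$. In that case the full and reduced problems have the same active set, coefficients, and residual.*

*(b) Every knot satisfies $|X_j^Tr^{(j)}(\lambda)|=\lambda$ for some $j$.*

*(c) $\|v\|\le1$ if $\mu=0$, and $\|v\|^2\le\|Y\|/\|r\|$ for every $\mu\geq0$.*

From now on, $C$ and $c$ denote positive absolute constants, and

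$$m=\min(n,p),\qquad\ell=\log(ep),\qquad\Gamma_k=\max_{|T|\le k}\frac{\|\bar X_T\|}{\sqrt n}.$$

Note that $\Gamma_1\le1$ and $\Gamma_k\le\sqrt k\,\Gamma_1$. Our first theorem bounds the rate at which the model changes in terms of its size.

**Theorem 1.** *Assume PDC. Let $\mu\ge0$, $\eta\in(0,1]$, and $k\in\{1,\dots,p\}$. Suppose that $E|A(\lambda)|\le k$ throughout a deterministic interval $[\lambda',\lambda'']\subset(0,\infty)$.*

*(a) The expected number of knots in this interval at which $\|r\|\ge\eta\|Y\|$ is at most*

$$\frac C{\sqrt\eta}\left(\frac{\Gamma_1k\sqrt{n\ell}}\omega+k\ell\right)\log\frac{\lambda''}{\lambda'}. \tag{2.3}$$

*(b) The expected number of these knots at which, in addition, $\lambda\ge\omega\|r\|/4$ is at most*

$$\frac C{\sqrt\eta}\left(\frac{\Gamma_k\sqrt{nk\ell}}\omega+k\ell\right)\log\frac{\lambda''}{\lambda'}. \tag{2.4}$$

*When $\mu=0$, the restriction $\|r\|\ge\eta\|Y\|$ and the factor $\eta^{-1/2}$ can both be dropped.*

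Neither bound involves $\mu$. To cover the entire path, let

$$L=\log\frac{np}{\omega\omega_0}\quad\text{if }\mu=0,\qquad L=\log\frac{np}{\omega\omega_0\min(1,\mu)}\quad\text{if }\mu>0.$$

**Theorem 2.** *Assume PDC.*

*(a) For the Lasso, $EN\le Cm\left(\Gamma_1\sqrt{n\ell}/\omega+\ell\right)L$.*

*(b) For the Lasso with $p\ge5n$, $EN\le Cn\left(\Gamma_n\sqrt\ell/\omega+\ell\right)L$.*

*(c) For the Elastic Net with $\mu>0$, $EN\le C\,np\,L^{3/2}/(\omega\sqrt{\omega_0})$.*

Both theorems are proved in the Appendix.

The Lasso path almost surely ends with $m$ active variables and changes one variable at a time (see Step 1 of the proof of Theorem 3). Hence $N\ge m$, and (b) is optimal up to logarithmic factors when $\Gamma_n/\omega$ is bounded. A Lasso homotopy step costs $O(np)$ arithmetic operations. In this case, therefore, the expected cost of the whole path is $O(n^2p)$ up to logarithms, which is the usual cost of one least squares fit.

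## 3. Exact Results for the Lasso

In this section $\mu=0$, the entries of $X$ are i.i.d. standard normal, and $Y$ is nonzero and independent of $X$. Let $\phi$ be the standard normal density, and let $F(t)=\int_{-t}^t\phi$.

For $0\le k<m$, let $N_k$ be the number of knots at which the model size passes between $k$ and $k+1$, in either direction.

**Theorem 3.** *In this setting, $N=\sum_{k=0}^{m-1}N_k$ almost surely, and*

$$EN_k=E\left|1+Z\sqrt{\frac{k+\|b\|_1^2}{\chi^2_{n-k+2}}}\right|. \tag{3.1}$$

*Here $Z$ is standard normal, and $Z$, $\chi^2_{n-k+2}$, and $b$ are independent. The vector $b\in(0,\infty)^k$ is the last component of a random point $(\kappa,\rho,b)\in(0,\infty)^{k+2}$ with density proportional to*

$$\phi(\kappa)^{k+1}F(\kappa)^{p-1-k}\,\rho^{n-1-k}\,e^{-(\rho+\kappa\|b\|_1)^2/2}\,(1+\|b\|^2)^{-(n+1)/2}. \tag{3.2}$$

*For $k=0$, the right side of (3.1) is $1$.*

The formula determines how the length depends on the shape of the design.

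**Theorem 4.** *In the setting of Theorem 3, the following hold.*

*(a) If $n\to\infty$ and $p/n\to\infty$, at any rate, then*

$$\frac{EN}n\longrightarrow1+\int_0^\infty e^{-t-t^2/2}\,dt=1.6556\ldots.$$

*(b) $EN\le Cm\log(en)$ for all $n$ and $p$. If $p\le n/2$ or $p\ge3n$, then $EN\le Cm$.*

*(c) If $p=n$, then $EN\ge cn\log n$.*

Both proofs are in the Appendix.

By (a), adding predictors does not lengthen the path, to first order, once $p\gg n$. On average there are then about $1.328n$ entries and $0.328n$ removals. By (c), the rule of thumb $N=O(\min(n,p))$ fails in expectation for square Gaussian designs.

## 4. Examples

**Example 1.** Let $(\bar X,\bar Y)$ be the construction of Mairal and Yu (2012), which has $n=p$, scaled as in PDC. Its path has exponentially many knots. With $\omega_0=\omega$, Theorem 2(a) shows that the perturbed path has $O(n^{3/2}/\omega)$ knots in expectation, up to logarithms.

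**Example 2.** In a regression model the response depends on the design, and the predictors may be correlated. Such data are a mixture of data satisfying PDC.

**Corollary 1.** *Let the rows of $X$ be i.i.d. $\mathcal N(0,\Sigma)$, and let $Y=X\beta+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$ and $\sigma>0$. Suppose that the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$, that $\|\beta\|\le\Lambda\sigma$, and that $p\ge5n$. Then the Lasso path satisfies $EN\le C_\Lambda\,n\log^2p$, where $C_\Lambda$ depends only on $\Lambda$.*

*Proof.* The eigenvalues of the covariance matrix of a row of $(X,Y/\sigma)$ lie in $[\omega^2,C_\Lambda]$, for some $\omega\in(0,1]$ depending only on $\Lambda$. Hence we can write $(X,Y/\sigma)=(\bar X,\bar Y)+\omega(G,g)$ with independent Gaussian summands.

Condition on $(\bar X,\bar Y)$. Divide $X$ by $\max(1,\max_j\|\bar X_j\|/\sqrt n)$ and $Y/\sigma$ by $\max(1,\|\bar Y\|/\sqrt n)$. Then PDC holds, and neither $N$ nor $\Gamma_n/\omega$ has changed.

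The Gaussian operator norm bound and a union bound over at most $p^n$ subsets give $E(\Gamma_n/\omega)^2\le C_\Lambda\ell$. The squared scaling factors have means at most $C_\Lambda p$, so $EL^2\le C_\Lambda\ell^2$. Now apply Theorem 2(b) and the Cauchy–Schwarz inequality. □

**Example 3.** Jia and Yu (2010) stress that the Elastic Net can select more than $n$ variables. Take $k\ge n$, suppose that $\Gamma_k^2=O(k/n)$, and hold $\omega$ and $\eta$ fixed. Then (2.4) is $O(k\log p)$ for each halving of $\lambda$. On the part of the path that it covers, the number of changes per halving is thus nearly linear in the model size, however small the ridge parameter.

## 5. Conclusion

Under Gaussian perturbation, the Lasso path is a short list of models whose expected length depends on large $p$ only through logarithms. For a standard Gaussian design and an independent response, the expected length is known exactly.

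Two questions remain. Our bound for the entire Elastic Net path is of order $np$ rather than $p$, and we do not know whether the extra factor is needed. We also do not know how the constant in Theorem 4(a) changes in the presence of a signal.

## Appendix: Proofs

**Proof of Lemma 1.** Extend the reduced solution by a zero in position $j$. It satisfies (2.1) if and only if $|X_j^Tr^{(j)}|\le\lambda$. Conversely, a full solution with $\hat\beta_j=0$ solves the reduced problem. Uniqueness gives (a).

At a knot, by continuity, some $\hat\beta_j$ is zero but is nonzero at arbitrarily close values of $\lambda$. By (2.1) and continuity, $|X_j^Tr|=\lambda$ at the knot. So (b) follows from (a).

For (c), the KKT conditions give $Y^Tr=\|r\|^2+\lambda\|\hat\beta\|_1+\mu\|\hat\beta\|^2$. Since $0\preceq M\preceq I$,

$$\|MY\|^2\le Y^TMY=\min_a\{\|Y-X_Aa\|^2+\mu\|a\|^2\}\le\|r\|^2+\mu\|\hat\beta\|^2\le\|Y\|\|r\|. \tag{1}$$

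This proves (c). It also shows that $\|r\|\le\|Y\|$. □

By Lemma 1(b), it suffices to count the solutions of $\pm X_j^Tr^{(j)}(\lambda)=\lambda$. Our assumptions are unchanged when $X_j$ is replaced by $-X_j$. We therefore treat the plus sign and double the resulting bounds.

Let $\mathcal F_j$ be the $\sigma$-field generated by $Y$ and the columns other than $X_j$. Put

$$\xi_j=X_j^Tu^{(j)},\qquad z_j=\frac{\kappa^{(j)}-\bar X_j^Tu^{(j)}}\omega.$$

**Lemma 2.** *Given $\mathcal F_j$, the expected number of solutions of $X_j^Tr^{(j)}(\lambda)=\lambda$ in a Borel set $\mathcal B$ is $\int_{\mathcal B}I_j(\lambda)\,d\lambda/\lambda$, where*

$$I_j=\frac{\phi(z_j)}\omega\,E\Big(|X_j^Tv^{(j)}|\ \Big|\ \mathcal F_j,\ \xi_j=\kappa^{(j)}\Big). \tag{2}$$

*Without the absolute value, the formula counts a solution as $+1$ if $j$ enters there as $\lambda$ decreases, and as $-1$ if $j$ leaves. Moreover,*

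$$I_j\le\phi(z_j)\left\{\frac{|\bar X_j^Tv^{(j)}|}\omega+(1+|z_j|)\|v^{(j)}\|\right\}, \tag{3}$$

$$I_j\le\frac{C\sqrt n}\omega\min\left\{\|v^{(j)}\|,\ \kappa^{(j)}(1+\|w^{(j)}\|)\right\}. \tag{4}$$

*Proof.* Condition on $\mathcal F_j$ and omit the superscripts. The process $f(\lambda)=X_j^Tr(\lambda)-\lambda$ is Gaussian with positive variance. It is affine between the finitely many knots of the reduced path. Almost surely its zeros avoid those knots and are simple.

Rice's formula (Azaïs and Wschebor (2009), Chapter 3) states that the zeros of a $C^1$ Gaussian process with positive variance have intensity

$$p_{f(\lambda)}(0)\,E\big(|f'(\lambda)|\mid f(\lambda)=0\big),$$

where $p_{f(\lambda)}$ is the density of $f(\lambda)$. Upcrossings and downcrossings are counted by the positive and negative parts of $f'$. We apply it on each piece. Here $p_{f(\lambda)}(0)=\phi(z_j)/(\omega\|r\|)$ and $\lambda f'=f-X_j^TMY$. This gives (2), and Lemma 1(a) gives the signed version.

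Given $\xi_j=\kappa$, the column $X_j$ is distributed as $\bar X_j+\omega z_ju+\omega(I-uu^T)G_j$. For any $\mathcal F_j$-measurable vector $a$, the conditional mean of $|X_j^Ta|$ is therefore at most $|\bar X_j^Ta|+\omega(1+|z_j|)\|a\|$.

Taking $a=v$ gives (3) and the first bound in (4). For the second bound, note that $X_j^Tv=\kappa(1-X_j^Tw)$ when $\xi_j=\kappa$, and take $a=w$. □

**Proof of Theorem 1.** Put $K=\eta^{-1/2}$, or $K=1$ if $\mu=0$. By Lemma 1, each knot being counted is a solution at which $\|v^{(j)}\|\le K$. In (b) it also has $\kappa^{(j)}\ge\omega/4$. We bound the total intensity of these solutions at a fixed $\lambda\in[\lambda',\lambda'']$.

*1. Comparison with the model size.* Let $h=2\sqrt\ell\ge2$ and $\delta=1/(2h)$. Define

$$O_j=\{0<\xi_j-\kappa^{(j)}<\omega\delta\},\qquad O_j'=\{-\omega\delta<\xi_j-\kappa^{(j)}<0\}.$$

If $|z|\le h$ and $|x-z|\le\delta$, then $e^{-1}\le\phi(x)/\phi(z)\le e$. So, on the event $\{|z_j|\le h\}$,

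$$P(O_j\mid\mathcal F_j)\ \text{ and }\ P(O_j'\mid\mathcal F_j)\ \text{ both lie in }\ \big[\,e^{-1}\delta\phi(z_j),\ e\,\delta\phi(z_j)\,\big]. \tag{5}$$

By Lemma 1(a), $O_j$ implies $j\in A(\lambda)$. Hence $\sum_jP(O_j)\le k$. For $|z|>h$, both $\phi(z)$ and $(1+|z|)\phi(z)$ are at most their values at $h$, and $\phi(h)\le1/p$. It follows that

$$\sum_jE\phi(z_j)\le Chk,\qquad\sum_jE(1+|z_j|)\phi(z_j)\le Ch^2k. \tag{6}$$

Insert $|\bar X_j^Tv^{(j)}|\le K\Gamma_1\sqrt n$ in (3), use (6), and integrate against $d\lambda/\lambda$. This proves (a).

*2. A common direction for the nearly active variables.* Let

$$J=\{j:\ O_j'\text{ holds},\ |z_j|\le h,\ \kappa^{(j)}\ge\omega/4,\ \|v^{(j)}\|\le K\}.$$

By (5), $E|J|\le e^2k$. For $j\in J$ we have $0<\xi_j<\kappa^{(j)}$, because $\delta\le1/4$. Lemma 1(a) then gives $v^{(j)}=v$, the same vector for all $j\in J$.

Split $J$ into at most $1+|J|/k$ blocks of size at most $k$. The Cauchy–Schwarz inequality on each block gives

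$$\sum_{j\in J}|\bar X_j^Tv^{(j)}|\le(1+|J|/k)\,K\,\Gamma_k\sqrt{nk}.$$

Using (5) when $|z_j|\le h$, and $\phi(z_j)\le1/p$ otherwise, we obtain

$$\begin{aligned}
&\sum_jE\Big[\phi(z_j)|\bar X_j^Tv^{(j)}|;\ \kappa^{(j)}\ge\omega/4,\ \|v^{(j)}\|\le K\Big]\\
&\qquad\le2eh\,E\sum_{j\in J}|\bar X_j^Tv^{(j)}|+K\Gamma_1\sqrt n\ \le\ ChK\Gamma_k\sqrt{nk}.
\end{aligned}$$

Together with (3) and (6), this proves (b). □

**Proof of Theorem 2.** Put $\lambda_-=e^{-9L}$ and $\lambda_+=25np$, so that $\log(\lambda_+/\lambda_-)\le CL$. Steps 1 and 2 show that the expected number of knots outside $[\lambda_-,\lambda_+]$ is at most $C$.

*1. Large $\lambda$.* With probability at least $1-(p+1)e^{-9p/2}$, the response and all columns have norm at most $2\sqrt n+3\sqrt p$. Then $\|X^TY\|_\infty\le\lambda_+$, so no knot exceeds $\lambda_+$. Since $N\le3^p$, the exceptional event contributes at most $1$.

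*2. Small $\lambda$.* Fix $j$ and $\lambda\le1$. Write $X'$ for the reduced design and omit the superscripts. For fixed $X'$ and $\lambda$, the map $Y\mapsto r$ is continuous and piecewise affine, with Jacobian $M$ almost everywhere.

Suppose first that $\mu=0$. Let $d=\min(n,p-1)$, let $s_*$ be the $d$th singular value of $X'$, and put $R=\sqrt p/s_*$.

Among the first $d$ columns of $X'$, each lies within distance $t$ of the span of the others with probability at most $t/\omega$. Also, $s_*$ is at least $d^{-1/2}$ times the smallest of these distances. Hence

$$P(R>\lambda^{-1/3})\le p^2\lambda^{1/3}/\omega.$$

Since $\|X'^Tr\|\le\lambda\sqrt p$, the projection of $r$ on the column space of $X'$ has norm at most $\lambda R$. As $\lambda w$ is the projection of $r$ on the span of the active columns, $\|w\|\le R$.

If $p-1<n$, then $\|r\|$ is at least the distance from $Y$ to the column space. This distance is below $\lambda^{1/3}$ with probability at most $\lambda^{1/3}/\omega_0$. Outside the two exceptional events, $\kappa(1+\|w\|)\le2\lambda^{1/3}$.

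If $p-1\ge n$, then $\|r\|\le\lambda R$. Also $\|v\|\le\mathrm{tr}\,M$, because $M$ is a projection and $\|v\|\le1$. Stein's identity gives

$$E(\|v\|\mid X')\le E(\mathrm{tr}\,M\mid X')=\omega_0^{-1}E(g^Tr\mid X')\le\sqrt n\,\lambda R/\omega_0.$$

In both cases, use $\|v\|\le1$ on the exceptional events. Then (4) yields

$$\sum_jEI_j\le\frac{Cp\sqrt n}\omega\left(\frac{p^2}\omega+\frac{\sqrt n}{\omega_0}\right)\lambda^{1/3}\le Ce^{3L}\lambda^{1/3}.$$

Now suppose that $\mu>0$. By (2.2), $\|w\|\le\sqrt{p/\mu}$. By (2.1), $\mu\|\hat\beta\|\le\|X'\|\|r\|$, so

$$\|Y\|\le(1+\|X'\|^2/\mu)\|r\|. \tag{7}$$

The variables $X'$ and $Y$ are independent, $E\|X'\|^2\le2np$, and $E\|Y\|^{-1}\le C/\omega_0$ because $n\ge2$. The second bound in (4) therefore gives $\sum_jEI_j\le Ce^{3L}\lambda$.

In every case, the integral over $(0,\lambda_-)$ against $d\lambda/\lambda$ is at most $C$.

*3. Parts (a) and (b).* The Lasso has $|A|\le m$. So (a) follows from Theorem 1(a) with $k=m$.

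For (b), Theorem 1(b) with $k=n$ covers the knots with $\kappa\ge\omega/4$. Since $s_*\le\|X'^Tu^{(j)}\|\le\sqrt p\,\kappa^{(j)}$, any other solution for column $j$ requires $s_*<\omega\sqrt p/4$.

To bound the probability of this event, choose a matrix $U$ with $p-1-n$ orthonormal columns in the kernel of $\bar X'$. Then $X'U/\omega$ is standard Gaussian. The smallest singular value of a standard Gaussian $n\times n'$ matrix, $n'\geq n$, is at least $\sqrt{n'}-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek (2001)). For $p\ge5n$ we have $\sqrt{p-1-n}-\sqrt n\ge0.32\sqrt p$. Hence

$$P(s_*<\omega\sqrt p/4)\le e^{-cp}.$$

By (3), the remaining knots contribute at most $Cpe^{-cp}(1+\Gamma_1\sqrt n/\omega)L$. This proves (b).

*4. Part (c).* Fix $j$ and $\lambda$, condition on $X'$, and omit the superscripts. Put $\theta=1/\log(e+\|X'\|^2/\mu)$.

The vector field $Y\mapsto\|r\|^{\theta-1}r$ is locally Lipschitz away from the origin, and by (7) its derivative is integrable. Its divergence is

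$$\|r\|^{\theta-1}\{\mathrm{tr}\,M-(1-\theta)u^TMu\}\ge\theta\|r\|^{\theta-1}\mathrm{tr}\,M.$$

Stein's identity, together with $\|r\|\le\|Y\|$ and $E\|Y\|^2\le2n$, gives

$$E\big(\|r\|^{\theta-1}\mathrm{tr}\,M\big)\le\frac{\sqrt n\,(2n)^{\theta/2}}{\theta\omega_0}.$$

By (1) and (7),

$$\|v\|^2\le\frac{\mathrm{tr}\,M\cdot Y^TMY}{\|r\|^2}\le\frac{\|Y\|\,\mathrm{tr}\,M}{\|r\|}\le e\,\|Y\|^{1-\theta}\|r\|^{\theta-1}\mathrm{tr}\,M.$$

The Cauchy–Schwarz inequality now gives $E(\|v\|\mid X')\le C\sqrt{n/(\theta\omega_0)}$. By Jensen's inequality $E\theta^{-1}\le CL$, so $E\|v\|\le C\sqrt{nL/\omega_0}$. Insert this in (4), sum over $j$, and integrate over $[\lambda_-,\lambda_+]$. □

**Proof of Theorem 3.** By invariance under rotations and under scaling of $Y$, we may take $Y\sim\mathcal N(0,I)$. Then PDC holds with $\bar X=0$, $\bar Y=0$, and $\omega=\omega_0=1$.

*1. The signed count.* This step uses only PDC. Almost surely, $|X_i^Tw|\ne1$ for all $A$, $s$, and $i\notin A$ for which (2.2) is defined. On an open piece of a path, the slack in an inactive constraint is therefore affine, nonnegative, and not identically zero. So it is strictly positive there.

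The solutions in Lemma 2 are simple and lie inside pieces of the reduced path. At such a solution, $j$ is thus the only inactive variable whose constraint is tight, and $j$ is active on exactly one side. So the solutions, over all $j$ and both signs, correspond one to one with the knots. Each changes the model size by one.

On the last piece of the path, letting $\lambda\to0$ in (2.1) gives $X_i^TMY=0$ for all $i\notin A$. Almost surely this forces $|A|=m$. The size therefore moves from $0$ to $m$ in steps of $\pm1$. Between sizes $k$ and $k+1$, entries outnumber removals by exactly one.

*2. A probability measure.* Clearly $N_0=1$, so let $1\le k<m$. From here on, all quantities refer to the reduced problem for $j=p$.

Put $\alpha=u^TMu$. Since $M$ is a projection and $Mw=0$, we have $v=Mu$. Given $\mathcal F_p$ and $\xi_p=\kappa$, the variable $X_p^Tv$ is normal with mean $\kappa\alpha$ and variance $\alpha(1-\alpha)$.

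On the event $\{|A|=k\}$, write $X_A=\kappa us^T+\Xi$, where the columns of $\Xi$ are orthogonal to $u$. Put $W=\Xi^T\Xi$ and $Q=s^TW^{-1}s$. Then $X_A^TX_A=W+\kappa^2ss^T$, and the rank-one update formulas give

$$\alpha=\frac1{1+\kappa^2Q},\qquad\alpha\det(X_A^TX_A)=\det W. \tag{8}$$

Hence $X_p^Tv$ is conditionally distributed as $\kappa\alpha(1+Z\sqrt Q)$.

Consider the following measure on $\lambda$ and the reduced data:

$$dP_k=2p\,\mathbf 1\{|A|=k\}\,\phi(\kappa)\,\kappa\alpha\,\frac{d\lambda}\lambda\,dP.$$

By the signed version of Lemma 2 and Step 1, its total mass is one. The unsigned version gives

$$EN_k=E_{P_k}|1+Z\sqrt Q|, \tag{9}$$

with $Z$ independent of $Q$.

*3. The law of $Q$ under $P_k$.* By symmetry, take $A=\{1,\dots,k\}$ and $s=\mathbf 1$. For fixed $\lambda$ and $X_A$, write

$$Y=r+X_Ab,\qquad X_A^Tr=\lambda\mathbf 1,\qquad b\in(0,\infty)^k.$$

If $d\nu(r)$ is surface measure on this affine subspace, then $dY=\det(X_A^TX_A)^{1/2}\,d\nu(r)\,db$.

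Now disintegrate Lebesgue measure in $(X_A,r)$ along the map $X_A^Tr$, first with $X_A$ fixed and then with $r$ fixed. The coarea formula gives

$$\det(X_A^TX_A)^{-1/2}\,d\nu(r)\,dX_A=\|r\|^{-k}\,d\Xi\,dr,$$

where $\Xi$ ranges over $(r^\perp)^k\cong\mathbb R^{(n-1)\times k}$.

Put $\rho=\|r\|$. The Gaussian density of $X_A$ is proportional to $\phi(\kappa)^ke^{-\mathrm{tr}W/2}$. The other $p-1-k$ columns satisfy their constraints with probability $F(\kappa)^{p-1-k}$. Also,

$$\|Y\|^2=(\rho+\kappa\|b\|_1)^2+b^TWb.$$

Use polar coordinates for $r$, the identity $\kappa\,d\lambda/\lambda=d\kappa$ at fixed $\rho$, and (8). Under $P_k$, the density of $(\kappa,\rho,b,\Xi)$ is then proportional to

$$\phi(\kappa)^{k+1}F(\kappa)^{p-1-k}\rho^{n-1-k}e^{-(\rho+\kappa\|b\|_1)^2/2}\ \det W\ e^{-\mathrm{tr}\{W(I+bb^T)\}/2}.$$

The factor $\det W$ adds two degrees of freedom. So, given $(\kappa,\rho,b)$, the matrix $W$ is Wishart with $n+1$ degrees of freedom and scale $(I+bb^T)^{-1}$. Integrating out $\Xi$ gives (3.2).

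For a $k\times k$ Wishart matrix $W$ with $d\geq k$ degrees of freedom and scale $V$, and a fixed $a\neq0$, the ratio $a^TV^{-1}a/a^TW^{-1}a$ is $\chi^2_{d-k+1}$ (Muirhead (1982), Section 3.2). Therefore $Q$ is distributed as $(k+\|b\|_1^2)/\chi^2_{n-k+2}$, with an independent denominator. Now (9) gives (3.1). □

**Proof of Theorem 4.** Write $d=n-k$ and $B=\|b\|_1$. We repeatedly use the fact that multiplying a density on the line by a decreasing function, and renormalizing, makes the law stochastically smaller. An increasing function makes it larger.

Put $a_k=E|1+Z\sqrt k/\chi_{d+2}|$. The function $t\mapsto E|1+tZ|$ is increasing and 1-Lipschitz on $[0,\infty)$, and $E\chi_{d+2}^{-1}\le d^{-1/2}$. So (3.1) gives

$$a_k\le EN_k\le a_k+\frac{EB}{\sqrt d},\qquad a_k\le1+\sqrt{k/d}. \tag{10}$$

*1. The case $p\ge3n$.* Condition on $\kappa$ and on the direction of $(\rho,b)$. By (3.2), the variable $x=\rho+\kappa B$ has density proportional to $x^{n-1}e^{-x^2/2}$ times a decreasing function. Hence $EB\le\sqrt n\,E\kappa^{-1}$.

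Substituting $b=b'/\kappa$ shows that the marginal density of $\kappa$ is an increasing function times

$$f(\kappa)=\kappa^{-k}\phi(\kappa)^{k+1}F(\kappa)^{p-1-k}.$$

So $E\kappa^{-1}\le\int\kappa^{-1}f\big/\int f$. The right side is the reciprocal of the mean of the density proportional to

$$\frac{f(\kappa)}\kappa=\left\{\frac{\phi(\kappa)F(\kappa)}\kappa\,F(\kappa)^\gamma\right\}^{k+1},\qquad\gamma=\frac p{k+1}-2\ge\frac pn-2.$$

On any interval $(0,T]$, the logarithmic derivative of $\phi F/\kappa$ is bounded. That of $F$ is bounded below by a positive constant, and tends to infinity at zero. Thus $f(\kappa)/\kappa$ increases on $(0,T]$, for every $k$, in each of two situations: when $T$ is a small absolute constant and $p\ge3n$, and when $T$ is arbitrary and $p/n$ is large enough in terms of $T$.

A density on $(0,\infty)$ that increases on $(0,T]$ has mean at least $T/2$. So $EB\le2\sqrt n/T$, and (10) gives

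$$0\le EN-\sum_{k=0}^{n-1}a_k\le\frac{4n}T,\qquad\sum_{k=0}^{n-1}a_k\le3n.$$

This proves (b) for $p\ge3n$. Under the hypotheses of (a), dominated convergence with the bound in (10) gives

$$\frac{EN}n\to\int_0^1E\left|1+Z\sqrt{\frac x{1-x}}\right|dx.$$

To evaluate the integral, note that for uniform $x$ the ratio $x/(1-x)$ is distributed as a ratio of two independent $\chi^2_2$ variables. The product $Z\chi_2$ has density $e^{-|y|}/2$, so $E|1+Z\chi_2/t|=1+e^{-t}/t$. Integrating against the $\chi_2$ density $te^{-t^2/2}$ proves (a).

*2. A bound for all $n$ and $p$.* Given $\kappa$, $\rho$, and the direction of $b$, the density of $x=\|b\|$ is proportional to $x^{k-1}(1+x^2)^{-(n+1)/2}$ times a decreasing function. So $\|b\|$ is stochastically smaller than a ratio $\chi_k/\chi_{d+1}$ of independent variables.

Since $B\le\sqrt k\,\|b\|$ and $E\chi_{d+1}^{-1}\le\sqrt{2/d}$, we get $EB\le k\sqrt{2/d}$. By (10),

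$$EN_k\le2+\frac{3k}{n-k}.$$

Summing over $k<m$ completes the proof of (b).

*3. The case $p=n$.* Since $N\ge n$, we may assume that $n$ is large. Let $1\le d\le\sqrt n$.

Write $b=\vartheta/t$ with $\|\vartheta\|=1$, and put $S=\|\vartheta\|_1$ and $x=\kappa S/t$. Use surface measure for $\vartheta$ on the positive part of the unit sphere. Then (3.2) becomes

$$(x\rho)^{d-1}e^{-(x+\rho)^2/2}\cdot S^{-d}\cdot t^{2d}(1+t^2)^{-(n+1)/2}\cdot\Psi(xt/S),$$

where $\Psi(\kappa)=\phi(\kappa)^{k+1}\{F(\kappa)/\kappa\}^{d-1}$ is decreasing.

Given $(x,\rho,\vartheta)$, the variable $t^2$ is therefore stochastically smaller than a ratio $\chi^2_{2d+1}/\chi^2_{n-2d}$ of independent variables. This ratio has mean at most $4d/n$. By Jensen's inequality,

$$E(t^{-1}\mid x,\rho,\vartheta)\ge\tfrac12\sqrt{n/d}.$$

The marginal density of $\vartheta$ is $S^{-d}$ times an increasing function of $S$, and $1\le S\le\sqrt k$. Under the uniform law, $S$ is the ratio of the $\ell_1$ and $\ell_2$ norms of a standard Gaussian vector in $\mathbb R^k$. Since $\sqrt{2/\pi}>1/2$, the event $\{S\le\sqrt k/2\}$ has probability at most $2e^{-ck}$ under that law. Under the present law its probability is at most $2k^{d/2}e^{-ck}$, which tends to zero uniformly for $d\le\sqrt n$.

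Hence $EB=E(S/t)\ge cn/\sqrt d$. By (3.1),

$$EN_k\ge E|Z|\cdot EB\cdot E\chi_{d+2}^{-1}\ge\frac{cn}d.$$

Summing over $d\le\sqrt n$ proves (c). □
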